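# A Sharp Bound on the Cost of Learning Nested Causal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Any identifiable causal effect can be estimated by weighted empirical risk minimization, with weights built in successive rounds. The learning guarantee for this method takes the weights as given. We determine how much precision is lost when they are learned from the same sample.

Suppose that domains are finite, identification involves a single $C$-factor, and each of the $d$ successive weight functions has a largest-to-smallest ratio of at most $\kappa$ on the support of the data. We show that learning the weights from empirical frequencies multiplies the asymptotic variance by at most
$$\left(\frac{(\kappa+1)^2}{4\kappa}\right)^{d-1},$$
whatever the graph and the domain sizes. A similar upper bound holds for several $C$-factors. For every $d\ge2$ and $\kappa>1$, we construct models with one binary treatment and one binary outcome showing that no estimator can improve this constant.

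The construction also gives a finite-sample lower bound. Even when all weights lie almost surely within an arbitrarily small fixed distance of one, finding the sign of an effect of fixed size can require $e^{\Omega(d)}$ samples. Our examples have structural zeros. The finite-sample bound extends to strictly positive distributions if the weight bound may fail with arbitrarily small probability.

## 1 Introduction

Jung, Tian and Bareinboim [10] connected causal identification to weighted empirical risk minimization (WERM). Their algorithm `wID` writes every identifiable effect as a conditional distribution under a reweighted law $\mathcal W^*P$. The weight is built recursively, and each round divides by conditional probabilities of the law left by the preceding round.

Their learning guarantee [10, Thm. 2] concerns an objective that contains the true $\mathcal W^*$. Their analysis of estimated weights gives consistency, together with a running time under the assumption that all weights are bounded [10, Lemma B.2, Thm. 3]. It leaves open whether bounded weights also keep the statistical cost of the recursion small.

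Experience with back-door adjustment suggests that there should be no cost at all. Knowing the propensity score does not lower the efficiency bound for the average treatment effect [6], and weighting by a suitably estimated score is at least as precise as weighting by the true one [7, 13]. The following informal example shows what changes with a second round.

**Example 1.** Let $\omega\in\{\pm1\}$ be a feature with mean $\gamma$. A first round weights by $1/(1+\gamma\omega)$, which balances $\omega$ and changes the outcome distribution accordingly. A second round restores the mean of $\omega$ to $\gamma$ *within each stratum of the outcome*, so it keeps that change.

When the outcome depends only weakly on $\omega$, the two factors nearly cancel. An analyst who is given their product works with almost constant weights. An analyst who must learn it still pays the importance-sampling variance $1/(1-\gamma^2)$ of the first round. Repeating this with fresh features multiplies the cost without enlarging the weights. $\square$

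We show that this mechanism can be realized by structural causal models, and that it is the worst possible one. Our contributions, all for finite domains, are as follows.

1. We bound the variance with learned weights by the variance with true weights, for every identifiable effect (Thm. 1). With a single $C$-factor, the first round is free and each later round costs at most the Kantorovich constant $\Gamma(\kappa)=(\kappa+1)^2/(4\kappa)$.
2. We prove that $\Gamma(\kappa)^{d-1}$ is the exact worst case for a single $C$-factor and almost surely bounded weights (Thm. 2). The lower bound applies to all estimators, including those that know the model up to one real parameter.
3. We prove that almost sure bounds on the weights, however close to one, do not give a sample complexity polynomial in the size of the graph (Thm. 3).

Several lines of earlier work are close to ours. Nested inverse probability weighting [2], debiased estimation [11], and efficient estimation in finite nested Markov models [16] treat general identifiable effects at a fixed distribution. To our knowledge, none bounds the variance in terms of the weights alone.

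Schulman and Srivastava [14] showed that identification on $n$ nodes can have condition number $\exp(n^{0.49})$, without requiring bounded weights. Upper bounds are known when $C$-components are small [3, 5]. Bellot [1] gives lower bounds on sensitivity that are driven by poor overlap.

In off-policy evaluation, products of importance ratios are known to enter the efficiency bound [9, 12]. Jajoo [8] proves exponential hardness under bounded per-step ratios and state coverage, in an example whose cumulative ratio is exponentially large. We borrow the product structure from that literature. The difference here is that every *cumulative* weight stays bounded.

Proofs are given in the Appendix.

## 2 Preliminaries

**Structural Causal Models.** We use structural causal models (SCMs) with independent exogenous variables. An SCM is compatible with a graph $G$ if each mechanism reads only its observed parents and some exogenous variables, and any two nodes that read a common exogenous variable are joined by a bidirected edge. An exogenous variable may be read by more than two nodes.

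**Notations.** The observed variables $\mathbf V$ have finite domains and law $P$, from which we have $m$ independent samples. Functions are defined on the support of $P$, with $\langle f,g\rangle=\mathbb E_P[fg]$ and $\|f\|^2=\langle f,f\rangle$. We write $\mathrm{TV}$ for total variation distance.

**Nested Weights.** We recall the form of `wID` [10, Algo. 1 and Lemma 1]. It first discards the non-ancestors of $Y$. Let $\mathbf D$ be the ancestors of $Y$ after deleting $\mathbf X$, and let $\mathbf D_1,\dots,\mathbf D_K$ be the $C$-components of $G_{\mathbf D}$.

For each component, `wID` runs a *chain* that starts from $\mathcal W=1$ and the conditioning set $\mathbf R=\emptyset$. At each step, the graph determines variables $\mathbf B=\{V_1,\dots,V_l\}$ and sets $\mathbf H_i$ with $\mathbf R\subseteq\mathbf H_1$ and $\mathbf H_i\cup\{V_i\}\subseteq\mathbf H_{i+1}$. With $q=\mathcal WP$, the update is
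$$\mathcal W\leftarrow\mathcal W\cdot\frac{q(\mathbf b\mid\mathbf r)}{\prod_i q(v_i\mid\mathbf h_i)},\qquad \mathbf R\leftarrow\mathbf R\cup\mathbf B.\tag{1}$$

If $K=1$, the output $(\mathcal W^*,\mathbf R)$ is the last state of the chain. If $K\ge2$, chain $k$ yields a $C$-factor $Q_k$, which is the conditional law of $\mathbf D_k$ given that chain's last conditioning set, under its last weight. The output is then $\mathbf R=\mathbf V\setminus\mathbf D$ and $\mathcal W^*=\prod_kQ_k/P(\mathbf d\mid\mathbf r)$.

**Definition 1 (Rounds and spread).** A step with $\mathbf H_i=\mathbf R\cup\{V_1,\dots,V_{i-1}\}$ for all $i$ leaves the weight unchanged, by the chain rule. Every other step is a *round*. We write $\mathcal W_j$ for the weight after $j$ rounds, and $q_j=\mathcal W_jP$. The *spread* of a weight is $\kappa(\mathcal W)=\max\mathcal W/\min\mathcal W$, taken over the support of $P$.

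A weight with mean one and spread at most $\kappa$ lies in $[1/\kappa,\kappa]$.

Treatments outside $\mathbf R$ do not enter the estimand, so we take $\mathbf X\subseteq\mathbf R$. Put $q^*=\mathcal W^*P$ and $\mu(\mathbf x)=\mathbb E[Y\mid do(\mathbf x)]$. We say that `wID` is *valid* if $\mathbb E_{q^*}[Y\mid\mathbf R]=\mu(\mathbf X)$. This holds for identifiable effects when $P$ is strictly positive [10, Thm. 1]. We verify it directly for our examples.

**Estimators.** The target is a contrast $\tau=\sum_{\mathbf x}\lambda_{\mathbf x}\mu(\mathbf x)$ among treatments of positive probability. WERM with squared loss, over all functions of $\mathbf x$, gives
$$\hat\tau(\mathcal W)=\sum_{\mathbf x}\lambda_{\mathbf x}\,
\frac{\sum_{i:\mathbf X_{(i)}=\mathbf x}\mathcal W(\mathbf V_{(i)})\,Y_{(i)}}{\sum_{i:\mathbf X_{(i)}=\mathbf x}\mathcal W(\mathbf V_{(i)})}.$$
The *oracle estimator* uses $\mathcal W^*$. By the delta method, its asymptotic variance is
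$$v_{\rm or}=\|\mathcal W^*\psi\|^2,\qquad \psi=\frac{\lambda_{\mathbf X}\,(Y-\mu(\mathbf X))}{q^*(\mathbf X)}.\tag{2}$$
The *learned estimator* uses the weight obtained by running `wID` on the empirical distribution. It is WERM-ID of [10] with saturated regressions for the weights, and with exact weighting in place of resampling. We denote its asymptotic variance by $v_{\rm est}$.

## 3 Bounding the Cost of Learned Weights

To first order, estimating the weights of one round applies an orthogonal projection to the sampling error. This is the classical explanation for the benefit of estimated propensity scores [13].

In a nested procedure, the projection of round $j$ is orthogonal under $q_{j-1}$, whereas the samples come from $P$. It can therefore enlarge the error. The next lemma, a classical form of the Kantorovich inequality, limits the enlargement.

**Lemma 1 (Reweighted projections).** *If $\mathcal W>0$ and $\Pi$ is an orthogonal projection in $L^2(\mathcal WP)$, then $\|\Pi s\|^2\le\Gamma(\kappa(\mathcal W))\,\|s\|^2$ for every $s$.*

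**Theorem 1 (Cost of learning the weights).** *Suppose that domains are finite and `wID` is valid. Then the learned estimator is asymptotically normal, and the following bounds hold.*

1. *If $K=1$ and the chain has $d\ge1$ rounds, then*
$$v_{\rm est}\le v_{\rm or}\prod_{j=1}^{d-1}\Gamma\big(\kappa(\mathcal W_j)\big).$$
2. *If $K\ge2$, each chain has at most $d$ rounds, and every weight in every chain has spread at most $\kappa$, then $v_{\rm est}\le K^2\,\Gamma(\kappa)^d\,v_{\rm or}$.*

The bounds do not involve the domain sizes, the smallest cell probability, or the number of variables handled in a round. For $K=d=1$, we recover the classical conclusion that estimated weights are never worse than true ones. Since $\log\Gamma(\kappa)\le(\log\kappa)^2/4$, the cost for $K=1$ also stays bounded when $\kappa=1+O(d^{-1/2})$.

## 4 Attaining the Bound via Cancelling Weights

### 4.1 Construction

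Fix $d\ge2$ and put $n=d-1$. The graph $G_d$ has $4n+2$ nodes, ordered as $d$ *blocks* followed by $X$ and $Y$:
$$(T_1,R_1),\ (T_2,R_2,S_1,Z_1),\ \dots,\ (T_n,R_n,S_{n-1},Z_{n-1}),\ (S_n,Z_n),\ X,\ Y.$$
We call $T_j,S_j$ *covariates* and $R_j,Z_j$ *selectors*. The edges are as follows.

- There are directed edges $T_j\to R_j$ and $S_j\to Z_j\to X\to Y$.
- Each $R_j$ points to every later node except $Y$.
- Each covariate has a bidirected edge to every other covariate, to $X$, to $Y$, and to every selector in a later block.

We take $X,Y\in\{\pm1\}$, and the target is the average treatment effect
$$\tau=P(Y=1\mid do(X=1))-P(Y=1\mid do(X=-1)).$$
On $G_d$, `wID` has $K=1$ and $d$ rounds, and round $j$ handles the selectors of block $j$ (Appendix A).

In our models, $R_j$ applies the first factor of Example 1 to a feature $\omega_j$, and $Z_j$ cancels it one round later. The outcome depends on the features through a binary *tag* $\sigma$. Thus every intermediate round applies one factor and cancels another.

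The main difficulty is to realize this by an SCM whose other variables reveal almost nothing about the effect. The next lemma does so. Write $L(u)=\log\frac{1+u}{1-u}$.

**Lemma 2 (Embedding importance sampling).** *Let $\gamma\in(0,1)$ and $\beta\in(0,\frac14]$ be rational. Let $c,\delta\in(0,1)$ satisfy $c\delta\le(1-c)/4$, and let $M$ and $\beta M$ be positive integers. Let $f:\{\pm1\}^n\to[-\delta,\delta]$ change by at most $2\beta(1-\delta)$ when one coordinate is flipped, and let $\theta$ be its mean under the uniform distribution.*

*Then there is an SCM compatible with $G_d$, with observational law $P_f$, that has the following properties.*

1. *`wID` is valid, all weights have mean one, $X$ is uniform under $q_d$, and $\tau=c\theta$.*
2. *For all $j\le d$,*
$$\log\kappa(\mathcal W_j)\le L(\gamma)+2L(\delta)+nL(2\beta\gamma).$$
*Moreover, $|\log\mathcal W_d|\le L(\delta)+nL(2\beta\gamma)$ almost surely.*
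3. *There are a law $P^\circ$ and $\pm1$-valued functions $\sigma,\omega_1,\dots,\omega_n$ of $\mathbf V$, none depending on $f$, such that*
$$\mathrm{TV}\big(P_f,\ (1+\sigma f(\omega))P^\circ\big)\le\alpha_M:=2M^ne^{-\beta^2M/2}.$$
*Under $P^\circ$ these functions are independent, $\sigma$ has mean zero, and each $\omega_j$ has mean $\gamma_M$, where $|\gamma_M-\gamma|\le2/\sqrt M$.*
4. *Fix $g$ with uniform mean one. Near $\theta=0$, the family $P_{\theta g}$ is smooth and has constant support. Its Fisher information at zero is $\mathbb E_{P^\circ}[g(\omega)^2]+o(1)$ as $M\to\infty$.*

In words, the data give noisy evaluations of $f$ at points drawn from a biased product distribution, while the causal effect is proportional to the mean of $f$ under the uniform one. The density ratio between the two has $n$ factors. At most one of them is present in any weight of `wID`.

### 4.2 Lower Bounds

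**Theorem 2 (Sharpness).** *Let $d\ge2$, $\kappa>1$ and $\eta\in(0,1)$. There is a one-parameter family of SCMs compatible with $G_d$, indexed by $\theta$ near zero, with the following properties. Throughout the family, `wID` is valid, every $\mathcal W_j$ has spread at most $\kappa$, and $|\mathcal W^*-1|\le\eta$ almost surely. Every sequence of estimators satisfies*
$$\sup_{h>0}\ \liminf_{m\to\infty}\ \sup_{|\theta|\le h/\sqrt m}\ m\,\mathbb E_\theta(\hat\tau_m-\tau_\theta)^2\ \ge\ (1-\eta)\,\Gamma(\kappa)^{d-1}\,v_{\rm or}.$$
*The same lower bound holds for $v_{\rm est}$. Here $v_{\rm or}$ and $v_{\rm est}$ are evaluated at $\theta=0$.*

Together, Thms. 1 and 2 show that the supremum of $v_{\rm est}/v_{\rm or}$ is exactly $\Gamma(\kappa)^{d-1}$ over problems with $K=1$, $d$ rounds and spread at most $\kappa$. Debiasing, regularizing the weights, or exploiting equality constraints cannot reduce this worst case.

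The next result shows that the difficulty is also present at fixed accuracy.

**Theorem 3 (Sample complexity with nearly constant weights).** *Let $d\ge2$ and $0<\varepsilon\le1$. There are two SCMs compatible with $G_d$ such that:*

1. *`wID` is valid, and every $\mathcal W_j$ has mean one and spread at most $e^{\varepsilon}$;*
2. *their effects have opposite signs and magnitude at least $\varepsilon/320$;*
3. *their observational laws are within total variation $\exp(-(d-1)\varepsilon^2/2048)$.*

*Consequently, if $m\le\frac12\exp((d-1)\varepsilon^2/2048)$, every estimator fails to recover the sign of $\tau$ with probability at least $1/4$ in one of the two models.*

In these models, the oracle estimator has error $O_p(m^{-1/2})$ uniformly in $d$. Each variable can be encoded in $\mathrm{poly}(d)$ bits for fixed $\varepsilon$. Bounded weights alone therefore cannot extend [10, Thm. 2] to learned weights with constants polynomial in the size of the problem.

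Ignoring the weights altogether costs a bias of at most $\varepsilon/2$, because a weight of spread $e^\varepsilon$ moves the log-odds of $Y$ in each arm by at most $\varepsilon$. Below the sample size in Thm. 3, no method improves on this bias bound by more than an absolute constant factor in the worst case.

The distributions above have zero cells, although all propensities used by `wID` are positive. The zeros can be removed if the weight bound is relaxed.

**Corollary 1 (Strictly positive distributions).** *For every $\eta>0$, Thm. 3 holds with strictly positive observational laws, provided that in each model the spread is computed outside an event of probability at most $\eta$.*

## 5 Conclusion

For finite domains and a single $C$-factor, learning $d$ rounds of weights with almost sure spread $\kappa$ costs a factor of exactly $\Gamma(\kappa)^{d-1}$ in worst-case asymptotic variance. The weight bounds used in [10] do control this cost, but the dependence on the number of rounds is exponential and cannot be improved.

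We have not determined the sharp constant for several $C$-factors. We also leave open the worst case when $P$ is strictly positive and the weight bound is required at every configuration, however improbable.

## Broader Impact

Analysts often judge a weighting method by the range of its weights or by their effective sample size. With nested weights, both diagnostics can look ideal while the data are nearly uninformative about the effect. Reported uncertainty should account for the estimation error of every round. Our examples are worst cases, and they do not show how often this problem arises in applications.

# Appendix

## A Demonstration of `wID` on $G_d$

Every node is an ancestor of $Y$, and $X$ is the only parent of $Y$. Hence $\mathbf D=\{Y\}$ and $K=1$. The algorithm alternates between restricting to the $C$-component of $Y$, which applies (1), and discarding non-ancestors of $Y$.

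Suppose that blocks $j,\dots,d$ remain, together with $X$ and $Y$. The selectors of block $j$ have no bidirected edges in this subgraph. All other nodes lie in the $C$-component of $Y$, through a covariate of block $j$. So $\mathbf B$ is the set of selectors of block $j$, and the weight is multiplied by
$$\frac{q_{j-1}(R_j,Z_{j-1}\mid\mathbf R)}{q_{j-1}(R_j\mid T_j,\mathbf R)\;q_{j-1}(Z_{j-1}\mid T_j,R_j,S_{j-1},\mathbf R)}.\tag{A.1}$$
Here $\mathbf R$ consists of the selectors of earlier blocks. For $j=1$ and $j=d$, absent variables and their factors are omitted.

The covariates of block $j$ now have no children, and they are the only nodes discarded. After block $d$, only $X\to Y$ remains. A final step adds $X$ to $\mathbf R$ with multiplier $q_d(X\mid\mathbf R)/q_d(X\mid\mathbf R)$, and is not a round.

## B Structural Causal Models Used in the Lower Bounds

Fix the parameters of Lemma 2.

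### B.1 Treatment, outcome and tag

Let $Y=U_X$, where $U=(U_{+1},U_{-1})\in\{\pm1\}^2$ is exogenous. Call $U$ *responsive with sign $s$* if $U_x=sx$ for both $x$, and *constant at $y$* if $U_x=y$ for both $x$. Put $h_s=(1-c)/4+sc\theta/2$. Define a joint law for $\sigma,x\in\{\pm1\}$ and $U$ by
$$\pi(\sigma,x,U)=\frac{1+\theta\sigma}{4}\times
\begin{cases}
h_s,& U\text{ responsive with sign }s,\\
\dfrac{1+c\sigma xy}{2}-h_{xy},& U\text{ constant at }y.
\end{cases}$$

**Lemma B.1.** *The law $\pi$ is strictly positive. Under $\pi$, the sign $x$ is uniform and independent of $U$, and $\sigma$ is independent of $U$. The effect is $\tau=c\theta$, and $(\sigma,x,U_x)$ has law*
$$\frac{1+\theta\sigma}{2}\cdot\frac{1+c\sigma xy}{4}.\tag{B.1}$$

*Proof.* Since $|c\theta|\le(1-c)/4$, we have $0<h_s<(1-c)/2$. This gives positivity.

Let $p(U)=h_s$ for the responsive types and $p(U)=(1+c)/4$ for the constant types. These four values sum to one. Summing $\pi$ over $x$ gives $p(U)(1+\theta\sigma)/2$, and summing over $\sigma$ gives $p(U)/2$. This proves both independence claims.

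The event $U_x=y$ consists of the responsive type with sign $xy$ and the type constant at $y$. Adding their entries gives (B.1). Finally, $\tau=h_{+1}-h_{-1}=c\theta$. $\square$

### B.2 An exogenous tree

Let $f_j(\omega_{j+1},\dots,\omega_n)$ be the uniform average of $f$ over its first $j$ coordinates, so that $f_0=f$ and $f_n=\theta$. Write $f_{j-1}=f_j+\omega_j\Delta_j$, where $\Delta_j$ depends only on $\omega_{>j}$. For $z=(\sigma,\omega_{>j})$, define
$$a_j(z)=\frac{\sigma\Delta_j}{1+\sigma f_j},\qquad\text{so that}\qquad 1+\omega_ja_j(z)=\frac{1+\sigma f_{j-1}}{1+\sigma f_j}.\tag{B.2}$$
The assumptions on $f$ give $|\Delta_j|\le\beta(1-\delta)$, and hence $|a_j|\le\beta$.

For a *table* $t\in\{\pm1\}^M$ with mean $\bar t$, define a distribution on $[M]=\{1,\dots,M\}$ by
$$e(r\mid t)=\frac{1+\gamma t_r}{M(1+\gamma\bar t)}.$$

Consider the $M$-ary tree of depth $n$, whose vertices at depth $j$ are the strings $\rho\in[M]^j$. Draw a single $U$ from its marginal under $\pi$. Then make the following draws, working upwards and using fresh exogenous noise for each.

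1. **Leaves.** At each leaf $\rho$, draw a fair sign $x(\rho)$. Then draw $\sigma(\rho)$ from $\pi(\cdot\mid x(\rho),U)$. The *record* of the leaf is $z(\rho)=\sigma(\rho)$.
2. **Presets.** For each internal vertex, mark a uniformly random set of $\beta M$ children as *free*. Give the other children independent fair signs, conditioned on their sum having absolute value at most $\beta M$. The marks and signs together are the *presets*.
3. **Labels.** A vertex $\rho$ at depth $j\ge1$ receives a sign $\ell(\rho)$. If it is not free, this is its preset sign. If it is free, the sign is drawn with mean $a_j(z(\rho))/\beta$.
4. **Choices.** An internal vertex $\rho$ has the table $t(\rho)=(\ell(\rho1),\dots,\ell(\rho M))$. It chooses a child $r$ from $e(\cdot\mid t(\rho))$. If $\rho$ has depth $j-1$, its record is $z(\rho r)$ extended by the coordinate $\omega_j=\ell(\rho r)$.

Each non-root vertex is free with probability $\beta$. By symmetry, it otherwise has a fair preset sign. Every table satisfies
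$$|\bar t(\rho)|\le2\beta.\tag{B.3}$$

### B.3 Observed variables

Choose $N$ so that $N(1\pm\gamma)/2$ are integers. Split $\mathbb Z_N$ into sets $N_{+1}$ and $N_{-1}$ of these two sizes. Write $\rho_j=(R_1,\dots,R_j)$, with $\rho_0$ the root. The mechanisms are as follows.

- $T_j=t(\rho_{j-1})$.
- $R_j$ is drawn from $e(\cdot\mid T_j)$, using the choice noise of the vertex $\rho_{j-1}$.
- $S_j=(A_j,z_j)$, where $A_j$ is a fresh uniform element of $\mathbb Z_N$. For $j<n$, $z_j$ is $z(\rho_{j+1})$ extended by $\ell(\rho_{j+1})$. For $j=n$, it is $\sigma(\rho_n)$.
- $Z_j$ computes a sign $\omega$ by rule 3. It uses the preset and label noise of $\rho_j$, and the record $z_j$ read from $S_j$. It outputs $A_j$ plus a fresh uniform element of $N_\omega$.
- $X=x(\rho_n)$ and $Y=U_X$.

Averaged over its own noise, the mechanism of $Z_j$ is
$$p_j(Z_j\mid S_j)=\frac{1+\omega\,a_j(z_j)}{N(1+\gamma\omega)},\qquad\text{where }Z_j-A_j\in N_\omega.\tag{B.4}$$

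We check compatibility with $G_d$. The selector $R_j$ reads the choice noise at depth $j-1$. The selector $Z_j$ reads the presets and label noise at depth $j$, and one private draw. The node $X$ reads $x(\cdot)$, and $Y$ reads $U$. These collections are mutually independent.

Among the selectors' noises, a label or record at depth $j$ depends only on those of $R_i$ for $i>j$ and $Z_i$ for $i\ge j$. All of these selectors lie in blocks after block $j$. For $j\le n$, the covariates of block $j$ use only labels and records at depth $j$, together with private noise. The covariate $S_n$ uses no selector noise. Every observed argument of a mechanism is a parent in $G_d$. The SCM is therefore compatible with $G_d$.

Without intervention, $R_1,\dots,R_n$ follow the choices from the root. Put $\sigma=\sigma(\rho_n)$, which is recorded in $S_n$, and let $\omega_j$ be entry $R_j$ of $T_j$. Then, almost surely,
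$$z_j=z(\rho_j)=(\sigma,\omega_{>j})\qquad\text{and}\qquad Z_j-A_j\in N_{\omega_j}.\tag{B.5}$$

## C Proofs

### C.1 The upper bound

*Proof of Lemma 1.* We follow the argument of Diaz and Metcalf [4]. Let $a=\min\mathcal W$, $b=\max\mathcal W$ and $u=\Pi s$. Orthogonality gives
$$\langle\mathcal Wu,u\rangle=\langle\mathcal Wu,s\rangle\le\|\mathcal Wu\|\,\|s\|.$$
Since $(\mathcal W-a)(b-\mathcal W)\ge0$,
$$(a+b)\langle\mathcal Wu,u\rangle\ \ge\ \|\mathcal Wu\|^2+ab\|u\|^2\ \ge\ 2\sqrt{ab}\,\|\mathcal Wu\|\,\|u\|.$$
Combining the two displays gives $\|u\|\le\frac{a+b}{2\sqrt{ab}}\|s\|$. $\square$

*Proof of Theorem 1.* Let $\Psi(P')$ be the weighted contrast obtained by running `wID` on a law $P'$ with the same support as $P$. This is a smooth function of $P'$, and $\Psi(P)=\tau$. The empirical distribution has that support with probability tending to one. The delta method therefore gives asymptotic normality, with
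$$v_{\rm est}=\sup_{\mathbb E_Ps=0,\ \|s\|\le1}\dot\Psi(s)^2,\qquad \dot\Psi(s)=\frac{d}{du}\Psi\big((1+us)P\big)\Big|_{u=0}.$$

Let $s^*$ be the logarithmic derivative of $q^*$ along this path. Differentiating the weighted means gives $\dot\Psi(s)=\langle\mathcal W^*\psi,s^*\rangle$. Validity gives $\mathbb E_{q^*}[\psi\mid\mathbf R]=0$. So, by (2) and the Cauchy–Schwarz inequality, every function $\phi$ of $\mathbf R$ satisfies
$$\dot\Psi(s)^2\le v_{\rm or}\,\|s^*-\phi\|^2.\tag{C.1}$$

Consider one chain. Let $s_j$ be the logarithmic derivative of $q_j$, with $s_0=s$. If a measure $q$ has logarithmic derivative $w$, then $q(\mathbf a\mid\mathbf b)$ has logarithmic derivative $\mathbb E_q[w\mid\mathbf a,\mathbf b]-\mathbb E_q[w\mid\mathbf b]$. Differentiating (1) thus gives $s_j=\Pi_js_{j-1}+\phi_j$. Here $\phi_j$ is a function of the updated conditioning set, and
$$\Pi_j=\mathrm{Id}-\sum_i\Big(\mathbb E_{q_{j-1}}[\,\cdot\mid V_i,\mathbf H_i]-\mathbb E_{q_{j-1}}[\,\cdot\mid\mathbf H_i]\Big).$$

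Because $\mathbf H_i\cup\{V_i\}\subseteq\mathbf H_{i+1}$, the summands are orthogonal projections in $L^2(q_{j-1})$ with mutually orthogonal ranges. Hence $\Pi_j$ is an orthogonal projection in that space. It fixes every function of the conditioning set at the start of round $j$. Conditioning sets only grow, so
$$s_d=\Pi_d\cdots\Pi_1s+\text{a function of the chain's last conditioning set}.$$
Lemma 1 and $\kappa(\mathcal W_0)=1$ give
$$\|\Pi_d\cdots\Pi_1s\|^2\le\|s\|^2\prod_{j=1}^{d-1}\Gamma\big(\kappa(\mathcal W_j)\big).$$
For $K=1$ we have $s^*=s_d$, and (C.1) proves the first claim.

For $K\ge2$, we have $q^*=P(\mathbf r)\prod_kQ_k$. Let $q$ and $\mathbf R_k$ be the last measure and conditioning set of chain $k$. The logarithmic derivative of $Q_k$ is obtained from that of $q$ by applying
$$\mathbb E_q[\,\cdot\mid\mathbf D_k,\mathbf R_k]-\mathbb E_q[\,\cdot\mid\mathbf R_k].$$
This is one more orthogonal projection in $L^2(q)$, and it annihilates functions of $\mathbf R_k$. Since $\Gamma$ is increasing on $[1,\infty)$, the result has norm at most $\Gamma(\kappa)^{d/2}\|s\|$. The factor $P(\mathbf r)$ contributes a function of $\mathbf R$. Summing over $k$ and applying (C.1) proves the second claim. $\square$

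### C.2 The embedding lemma

We use the SCM of Appendix B.

*Proof of Lemma 2, part 1.* Let $\mathcal M^{(j)}$ be the SCM in which the selectors of blocks $1,\dots,j$ are replaced by independent uniform variables. We claim that $q_j$ agrees with the law of $\mathcal M^{(j)}$ on those selectors and all nodes after block $j$. This is trivial for $j=0$.

Assume the claim for $j-1$. Among the nodes it covers, the noise of a selector in block $j$ is read only by that selector. The denominators of (A.1) are therefore $e(R_j\mid T_j)$ and $p_{j-1}(Z_{j-1}\mid S_{j-1})$. Both are strictly positive.

The numerator of (A.1) is uniform. Indeed, in $\mathcal M^{(j-1)}$ the earlier selectors are independent of the tree. Given their values, the entries of $T_j$ are exchangeable, so $R_j$ is uniform. The fresh summand $A_{j-1}$ makes $Z_{j-1}$ uniform and independent of $R_j$. Thus the multiplier of round $j$ is
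$$\frac1{M\,e(R_j\mid T_j)}\cdot\frac1{N\,p_{j-1}(Z_{j-1}\mid S_{j-1})},\tag{C.2}$$
with absent factors omitted.

Now condition on all exogenous variables other than the noise of the selectors in block $j$. Multiplication by (C.2) replaces their mechanisms by uniform distributions and leaves the other mechanisms unchanged. This proves the claim for $j$, and also shows that $\mathbb E_P\mathcal W_j=1$.

In $\mathcal M^{(d)}$, the selectors and $X$ are jointly uniform and independent of $U$. Hence `wID` is valid, and Lemma B.1 gives $\tau=c\theta$. $\square$

The same induction applies to any other SCM compatible with $G_d$ that has the same observational law. It needs only the absent bidirected edges and the values of the conditionals in (A.1), which that law determines. The effect is therefore identified despite the zero cells.

*Proof of part 2.* By (B.2), (B.4) and (B.5), almost surely,
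$$\frac1{M\,e(R_j\mid T_j)}=\frac{1+\gamma\bar T_j}{1+\gamma\omega_j},\qquad
\frac1{N\,p_j(Z_j\mid S_j)}=(1+\gamma\omega_j)\,\frac{1+\sigma f_j}{1+\sigma f_{j-1}}.$$
The product of the multipliers (C.2) telescopes. For $j\le n$,
$$\mathcal W_j=\frac1{1+\gamma\omega_j}\cdot\frac{1+\sigma f_{j-1}}{1+\sigma f}\prod_{i\le j}(1+\gamma\bar T_i),$$
and
$$\mathcal W_d=\frac{1+\sigma\theta}{1+\sigma f}\prod_{i\le n}(1+\gamma\bar T_i).$$
The stated bounds follow from $|f_j|\le\delta$ and (B.3). $\square$

*Proof of part 3.* Define the *ideal model* by omitting the conditioning in rule 2. There are at most $M^n$ internal vertices. By Hoeffding's inequality, the condition fails at each with probability at most $2e^{-\beta^2M/2}$. The laws of the presets in the actual and ideal models are thus within total variation $\alpha_M$. All other mechanisms coincide, so it suffices to compute the ideal observational law.

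The *transcript* of a vertex is obtained by following its choices down to a leaf. It lists the tables and choices on the way, and then the leaf's $(\sigma,x,U_x)$. We prove the following by backward induction on $j$. At depth $j$, the record is independent of $U$, and the transcript has law
$$\Big[\prod_{i>j}2^{-M}e(r_i\mid t_i)\Big]\,\frac{1+\sigma f_j(\omega_{>j})}{2}\cdot\frac{1+c\sigma xy}{4},\tag{C.3}$$
where $\omega_i$ is entry $r_i$ of $t_i$. For $j=n$, this is Lemma B.1.

Assume the statement at depth $j$. By (C.3) and the definition of $a_j$, summing over $\sigma$ gives $\mathbb E[a_j(z)]=0$. Since the record is independent of $U$, also $\mathbb E[a_j(z)\mid U]=0$.

Fix a vertex $\rho$ at depth $j-1$ and a child $r$. Condition on $U$, on the transcript of $\rho r$, and on the set of free children. Given $U$, the subtrees of different children are independent. The labels of the other children are therefore independent fair signs, since the preset ones are fair and the free ones have mean $\mathbb E[a_j(z)\mid U]/\beta=0$.

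The label of $r$ is independent of the other labels. It has mean $a_j(z(\rho r))/\beta$ if $r$ is free, and mean zero otherwise. Averaging over the free set gives
$$\Pr\big(t(\rho)=t,\ \rho\text{ chooses }r\ \big|\ U,\ \text{transcript of }\rho r\big)=2^{-M}\big(1+t_r\,a_j(z(\rho r))\big)\,e(r\mid t).$$
Multiplying by (C.3) and using (B.2) proves (C.3) at depth $j-1$. The right side depends on the conditioning only through $z(\rho r)$, which is independent of $U$. So the record of $\rho$ is independent of $U$ as well. This completes the induction.

By (B.5), $\mathbf V$ is obtained from the root transcript by adding noise whose law does not depend on $f$. Let $P^\circ$ be the ideal law for $f=0$. Then (C.3) shows that the ideal law for general $f$ is $(1+\sigma f(\omega))P^\circ$. It also gives the stated independence and the mean of $\sigma$.

Finally, with $t$ uniform on $\{\pm1\}^M$,
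$$\gamma_M=\mathbb E\,\frac{\bar t+\gamma}{1+\gamma\bar t},\qquad
|\gamma_M-\gamma|\le\mathbb E\,\frac{(1-\gamma^2)|\bar t|}{1+\gamma\bar t}\le2\,\mathbb E|\bar t|\le\frac2{\sqrt M}.\qquad\square$$

*Proof of part 4.* Let $\xi$ denote all the presets. Its law does not depend on $\theta$, and the conditional law $P_{\theta g}(\mathbf v\mid\xi)$ is the same in the actual and ideal models.

This conditional probability is a finite sum of products of nonnegative factors. At most $4M^n$ factors in each product depend on $\theta$: one for $U$, one for each leaf tag, and one for each free label. Each of them is smooth and positive near zero, which gives smoothness and constant support.

At zero, the logarithmic derivative of each such factor is at most $C=C_c(1+\max|g|/\beta)$ in absolute value, where $C_c$ depends only on $c$. So the conditional score $s_\xi(\mathbf v)$ is bounded in absolute value by $B_M=4CM^n$.

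In either model, the score of $\mathbf V$ is $\mathbb E[s_\xi(\mathbf V)\mid\mathbf V]$. Its Fisher information is therefore
$$\max_{|\phi|\le B_M}\ \mathbb E\big[2s_\xi(\mathbf V)\phi(\mathbf V)-\phi(\mathbf V)^2\big].$$
The integrand lies in $[-3B_M^2,B_M^2]$, and the two laws of $(\xi,\mathbf V)$ are within total variation $\alpha_M$. The two Fisher informations thus differ by at most $4B_M^2\alpha_M$, which tends to zero. In the ideal model the score is $\sigma g(\omega)$, so its information is $\mathbb E_{P^\circ}[g^2]$. $\square$

### C.3 The lower bounds

*Proof of Theorem 2.* Choose a rational $\gamma\in(0,1)$ with $L(\gamma)<\log\kappa$, and choose $c\in(0,1)$. Take $\beta$ and $\delta$ small enough to satisfy the conditions of Lemma 2 and
$$\zeta:=2L(\delta)+nL(2\beta\gamma)\le\min\{\log\kappa-L(\gamma),\ \log(1+\eta)\}.$$
Let $g(\omega)=\prod_j(1-\gamma\omega_j)$, which has uniform mean one. For small $|\theta|$, Lemma 2 applies to $f=\theta g$. It gives validity, the required weight bounds, and $\tau_\theta=c\theta$.

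At $\theta=0$ we have $\mu\equiv0$, $\lambda_x=x/2$ and $q^*(x)=1/2$. Hence $\psi=XY$, and
$$v_{\rm or}=\mathbb E_P[\mathcal W_d^2]\le e^{2\zeta}.$$
By parts 3 and 4 of Lemma 2, the Fisher information at zero satisfies
$$I=(1+\gamma^2-2\gamma\gamma_M)^n+o(1)\ \longrightarrow\ (1-\gamma^2)^n\qquad(M\to\infty).$$

We use the local asymptotic minimax theorem [15, Thm. 8.11]. For a family that is differentiable in quadratic mean with information $I>0$, and a differentiable target $\tau_\theta$, it bounds the left side of Thm. 2 below by $(d\tau_\theta/d\theta)^2/I$. A smooth family with constant finite support is differentiable in quadratic mean, so the bound here is $c^2/I$.

The same bound holds for $v_{\rm est}$. Indeed, $\Psi(P_{\theta g})=c\theta$, so the score $s$ of the family satisfies $c^2=\dot\Psi(s)^2\le v_{\rm est}I$.

It remains to compare with the oracle. We have
$$\liminf_{M\to\infty}\frac{c^2}{I\,v_{\rm or}}\ \ge\ \frac{c^2e^{-2\zeta}}{(1-\gamma^2)^n},\qquad\text{and}\qquad\frac1{1-\gamma^2}=\Gamma\big(e^{L(\gamma)}\big).$$
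Taking $L(\gamma)$ close to $\log\kappa$, $c$ close to one, $\zeta$ small, and then $M$ large makes the ratio at least $(1-\eta)\Gamma(\kappa)^n$. $\square$

*Proof of Theorem 3.* Take a rational $\gamma\in[\varepsilon/4,\varepsilon/3]$, and set
$$\delta=\gamma/20,\qquad\beta=1/(8n),\qquad c=1/2.$$
Let $\bar\omega$ be the mean of the coordinates of $\omega$. Let $f$ equal $\delta$ for $\bar\omega\le\gamma/4$, equal zero for $\bar\omega\ge3\gamma/4$, and be linear in $\bar\omega$ in between. Flipping a coordinate changes $f$ by at most
$$\frac{4\delta}{\gamma n}=\frac1{5n}\le2\beta(1-\delta).$$
So Lemma 2 applies to both $f$ and $-f$.

*Weights.* Since $L(u)\le2.1u$ on $[0,1/3]$,
$$\log\kappa(\mathcal W_j)\le2.1\gamma\big(1+\tfrac1{10}+\tfrac14\big)\le\varepsilon.$$

*Effects.* Under the uniform distribution, $\bar\omega\le0$ with probability at least $1/2$. Hence $\theta\ge\delta/2$. The two effects are $\pm\theta/2$, with magnitude at least $\gamma/80\ge\varepsilon/320$.

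*Distance.* Put $\nu=\exp(-n\varepsilon^2/2048)$. Choose a multiple $M$ of $8n$ with $M\ge256/\gamma^2$ and $\alpha_M\le\nu/4$. For fixed $\varepsilon$, $M=O(n^4)$ suffices, so each variable has polynomially many bits. Then $\gamma_M\ge7\gamma/8$, and Hoeffding's inequality gives
$$\mathrm{TV}(P_f,P_{-f})\le\mathbb E_{P^\circ}f+2\alpha_M\le\delta\,e^{-n\gamma^2/128}+\nu/2<\nu.$$

If $m\le1/(2\nu)$, the laws of the two samples are within total variation $1/2$. The two error probabilities of the test $\hat\tau>0$ then sum to at least $1/2$, so one of them is at least $1/4$. $\square$

*Proof of Corollary 1.* In both models, let each covariate be replaced, independently with probability $p>0$, by a uniform element of its domain. The graph and the effects do not change. When all covariates are replaced, every configuration of $\mathbf V$ has positive probability.

The proof of Lemma 2, part 1 still applies. The selector mechanisms are unchanged, the tables remain exchangeable, and the first component of each $S_j$ remains a fresh uniform variable. So `wID` is valid and its multipliers are still (C.2).

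With probability at least $1-2np$, no covariate is replaced. The observation then lies in the original support, where the weights are unchanged. The distance between the two laws grows by at most $4np$. Since the original distance was strictly below $\nu$, a sufficiently small $p$ proves the claim. $\square$
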